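# On the Drift of Rewards Passed Down via Regularized Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained on a reward recovered by inverse reinforcement learning (IRL) can serve as the expert for the next learner. Schlaginhaufen and Kamgarpour (2024) showed that one such hand-over is safe under a small change of the transition law, with an error quadratic in a principal angle. We ask what happens after many hand-overs, when the transition law changes slightly between them and finally returns to its initial value. We show that the reward can be reversed, although every learner imitates its predecessor exactly and the individual transfer errors have an arbitrarily small sum. We establish three results on this drift: 1) if rewards are selected by any differentiable, strictly convex penalty, arbitrarily small loops of environments turn the expert into any policy of smaller, non-minimal penalty; 2) for the least-norm reward, a reversal to accuracy $\varepsilon$ within principal angle $\delta$ takes $\Theta(1/(\delta^2\varepsilon))$ generations; and 3) under a mild controllability condition, almost every sufficiently rich, slow periodic variation causes drift, even on a fixed sparse transition graph. We also characterize the IRL rules that never drift, and show that they must inflate some rewards by a factor of the order of the effective horizon.

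## 1 Introduction

A main argument for IRL is that a reward can be reused after the dynamics change. However, demonstrations from one environment determine the reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021). An algorithm must pick one representative, and its choice matters as soon as the environment moves. Schlaginhaufen and Kamgarpour (2024) quantified this effect through the principal angles between shaping subspaces. With exact demonstrations, their local transferability theorem bounds the loss in a new environment by a multiple of $\sin^2\theta_{\max}$.

Now suppose that the transfer is repeated. For instance, each version of a robot may learn its reward from the behavior of the previous version, while the operating conditions follow the seasons. The quadratic bound looks reassuring: splitting a change into $n$ small steps gives errors whose sum is $O(1/n)$. This leads us to ask: *When the environment comes back to where it started, does the behavior come back too?*

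**Contributions.** We answer this question for learners with exact access to their predecessor's policy, so none of the effects below is due to sampling.

- For every differentiable, strictly convex selection penalty, we determine which policies a loop of environments can produce. Apart from one exceptional target, the only constraint is that the penalty decreases. This holds in every neighborhood of every transition law (Theorem 3.6).
- For the least-norm reward, we give matching upper and lower bounds on the number of generations needed to reverse a subspace of rewards (Theorem 3.8).
- We show that loops on a fixed transition graph realize every rotation of the reward, and that the loop need not be chosen adversarially (Theorem 3.10).
- We show that every drift-free rule is a statewise normalization, up to a relative error of order $(1-\gamma)/\gamma$ (Theorem 4.1). For long horizons, no rule that keeps its output in a unit $\ell_p$-ball is drift-free (Theorem 4.2).

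## 2 Background

**Notation.** The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A\ge2$, and we set $m=S(A-1)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\mathbf 1$ for the line of constant rewards. For a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$, let $r_s=r(s,\cdot)$. We put $\operatorname{sp}(x)=\max x-\min x$ and $\operatorname{osc}(r)=\max_s\operatorname{sp}(r_s)$.

**Regularized MDPs.** We fix a discount factor $\gamma\in(0,1)$, a positive initial distribution, and Shannon entropy regularization with parameter $\tau>0$. Let $\kappa=(1-\gamma)/\gamma$. Under a transition law $P$, a reward $r$ has a unique optimal policy $\pi_P(r)$, which is positive. Its occupancy measure is $\mathsf{RL}_P(r)$, and $\mathsf{SubOpt}_P(r,\mu)$ denotes the regularized suboptimality of an occupancy measure $\mu$.

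**Reward equivalence.** Let $(Ev)(s,a)=v(s)$ and $M_P=E-\gamma P$. The shaping subspace $\mathcal U_P=\operatorname{im}M_P$ has dimension $S$ and contains $\mathbf 1$. A positive policy $\pi$ is optimal exactly for the rewards in $\tau\log\pi+\mathcal U_P$ (Cao et al., 2021). Hence
$$\pi_P(r)=\pi_P(r')\iff r-r'\in\mathcal U_P. \tag{1}$$
Our theorems use the regularizer only through this bijection between reward classes and positive policies. They therefore extend to the steep regularizers of Schlaginhaufen and Kamgarpour (2023).

Let $Q_P=\Pi_{\mathcal U_P^\perp}$, so that $\sin\theta_{\max}(P,P')=\|Q_P-Q_{P'}\|$. Schlaginhaufen and Kamgarpour (2024) prove that
$$\mathsf{SubOpt}_P(r',\mathsf{RL}_P(r))\le\|Q_P(r-r')\|^2/(2\eta), \tag{2}$$
where the strong convexity constant $\eta>0$ can here be taken independent of $P$.

## 3 Drift

### 3.1 Problem formulation

A learner sees a policy and returns a reward for which that policy is optimal. By (1), we can describe it as follows.

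**Definition 3.1 (IRL rule).** A rule is a family of maps $\Lambda_P$ on $\mathbb R^{\mathcal S\times\mathcal A}$, one for each transition law, such that $\Lambda_P(r)\in r+\mathcal U_P$ and $\Lambda_P(r+u)=\Lambda_P(r)$ for all $u\in\mathcal U_P$.

**Definition 3.2 (Drift).** A loop of length $N$ is a sequence of laws $P_0,\dots,P_N$ with $P_N=P_0$. Given the expert's reward $r^{\mathsf E}$, let
$$r_0=\Lambda_{P_0}(r^{\mathsf E}),\qquad r_t=\Lambda_{P_t}(r_{t-1}),\quad t=1,\dots,N.$$
The loop *turns* $\pi_{P_0}(r^{\mathsf E})$ into $\pi_{P_0}(r_N)$. A rule is *drift-free* if these two policies agree for every loop and every $r^{\mathsf E}$.

In words, generation $t-1$ acts optimally for its own reward in $P_t$, and generation $t$ learns by watching it there.

A *penalty* is a differentiable, strictly convex function $\Omega:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$ with bounded sublevel sets. It defines the rule
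$$\Lambda_P(r)=\operatorname*{arg\,min}_{r'\in r+\mathcal U_P}\Omega(r').$$
For $\Omega=\|\cdot\|^2$ we obtain the *least-norm rule* $\Lambda_P=Q_P$. This rule is implicit in gradient-based IRL. For instance, run the algorithm of Schlaginhaufen and Kamgarpour (2024) from zero, with one expert, exact occupancy measures and an inactive reward constraint. Its updates are differences of occupancy measures, so its iterates stay in $\mathcal U_P^\perp$. The only feasible reward in that subspace is $Q_Pr^{\mathsf E}$.

### 3.2 Related work

Rolland et al. (2022) identify the reward up to a constant from two experts under a rank condition, which is equivalent to $\mathcal U_P\cap\mathcal U_{P'}=\mathbf 1$. Schlaginhaufen and Kamgarpour (2024) make this condition quantitative. Recent work gives fast statistical rates (Schlaginhaufen and Kamgarpour, 2026) and transfer guarantees for actively selected dynamics (Villin et al., 2026).

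Another line of work selects a reward by fixing its value at an anchor action, or its average under a reference policy (Hotz and Miller, 1993; van der Laan et al., 2025). Hao et al. (2026) analyze transfer under such normalizations. Counterfactual predictions can depend on the normalization (Kalouptsidi et al., 2021). A geometric choice of representative is studied by Jenner et al. (2022).

Chains of learners appear in iterated learning (Griffiths and Kalish, 2007), and products of projections govern forgetting in continual linear regression (Evron et al., 2022). The mechanism behind our least-norm results comes from physics. Slowly varying projections produce parallel transport (Kato, 1950; Anandan and Pines, 1989; Burgarth et al., 2013), whose holonomy can be used for control (Montgomery, 1990; Zanardi and Rasetti, 1999). We take this mechanism as known and determine what transition laws can do with it.

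**Limitations.** The IRL results above, like repeated IRL (Amin et al., 2017), assume that all demonstrations come from the original reward. To our knowledge, the composition of transfers has not been analyzed. The following example shows that it behaves very differently from a single transfer.

**Example 3.3.** Let $\mathcal S=\mathcal A=\{\pm1\}$, $\gamma=0.9$, $\beta=\sqrt{19}/8.1\approx0.54$, and
$$P(t)(s'|s,a)=\tfrac12\big[1+\beta s'a(\cos2\pi t+s\sin2\pi t)\big].$$
The functions $s,a,sa$ form an orthogonal basis of $\mathbf 1^\perp$ and have equal norms. The space $\mathcal U_{P(t)}$ is spanned by the constants and
$$s-\gamma\beta(a\cos2\pi t+sa\sin2\pi t).$$
After normalization, this vector traces a circle on the unit sphere of $\mathbf 1^\perp$, with polar angle $\theta$ given by $\cos\theta=(1+\gamma^2\beta^2)^{-1/2}=0.9$. The space $\mathcal U_{P(t)}^\perp$ is the tangent plane at that point.

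Use the least-norm rule with $n$ generations per period. As $n\to\infty$, the reward undergoes parallel transport on the sphere (Lemma A.3). As in Foucault's pendulum, one period rotates it by the enclosed area $2\pi(1-\cos\theta)=\pi/5$. After five periods the limiting agent is optimal for $-r^{\mathsf E}$, whatever $r^{\mathsf E}$ was.

### 3.3 Theoretical insights

Our first observation is that, locally, the only constraint on a shaping subspace is that it contains the constants. Batra (2026) studies changes of $P$ that leave $\mathcal U_P$ fixed, whereas we need those that move it.

**Lemma 3.4.** *Let $P$ have smallest entry $p>0$, and put $\delta_P=\gamma p/\sqrt{SA}$. Let $\mathcal V\supseteq\mathbf 1$ be an $S$-dimensional subspace with $\delta:=\|\Pi_{\mathcal V}-\Pi_{\mathcal U_P}\|\le\delta_P$. Then $\mathcal V=\mathcal U_{P'}$ for a transition law $P'$ whose entries differ from those of $P$ by at most $\delta\sqrt{SA}/\gamma$.*

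*Proof.* Set $P'=P+\gamma^{-1}(\Pi_{\mathcal U_P}-\Pi_{\mathcal V})M_P$. Since $M_P$ maps constants to constants and both projections fix them, the rows of $P'$ sum to one. Each column of $M_P$ has norm at most $\sqrt{SA}$. This gives the entrywise bound, and hence $P'\ge0$. Finally, $M_{P'}=\Pi_{\mathcal V}M_P$, so the $S$-dimensional space $\mathcal U_{P'}$ lies in $\mathcal V$ and equals it. ∎

Second, comparing consecutive generations reveals very little of the drift.

**Proposition 3.5.** *Let $\mathcal N$ be a set of laws with $\sin\theta_{\max}(P,P')\le\delta$ for all $P,P'\in\mathcal N$. Under the least-norm rule, every loop in $\mathcal N$, of any length, satisfies*
$$\sum_{t=1}^N\ \sup_{P\in\mathcal N}\mathsf{SubOpt}_P(r_{t-1},\mathsf{RL}_P(r_t))\le\frac{\delta^2\|r_0\|^2}{2\eta}.$$

*Proof.* The difference $r_{t-1}-r_t$ lies in $\mathcal U_{P_t}$ and is orthogonal to $r_t$. Thus
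$$\|Q_P(r_{t-1}-r_t)\|^2\le\delta^2\|r_{t-1}-r_t\|^2=\delta^2\big(\|r_{t-1}\|^2-\|r_t\|^2\big).$$
Apply (2) and sum over $t$. ∎

### 3.4 Conditions for drift

Fix $P_0$ and a penalty $\Omega$. For a positive policy $\pi$, let $c(\pi)$ be the smallest penalty of a reward for which $\pi$ is optimal in $P_0$. Exactly one policy has $c(\pi)=\min\Omega$. For the least-norm rule, it is the uniform policy.

**Theorem 3.6.** *Let $\Omega$ be any penalty, $P_0$ any transition law, and $\mathcal N$ any neighborhood of $P_0$ in the set of transition laws. Let $\pi\ne\pi'$ be positive policies with $c(\pi')>\min\Omega$. Then some finite loop in $\mathcal N$ turns $\pi$ into $\pi'$ if and only if*
$$c(\pi')<c(\pi).$$

*Sketch of proof.* A step that changes the reward decreases $\Omega$. Conversely, Lemma 3.4 lets us perform line searches for $\Omega$ in an open, symmetric cone of directions. Zigzagging inside this cone produces any small displacement along a level set. Finer steps make the loss of penalty arbitrarily small, and a back-and-forth excursion adjusts it to the required value. The full proof is in Appendix B. ∎

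For example, let $\Omega$ be even and $r^{\mathsf E}\notin\mathcal U_{P_0}$. Then for every $\lambda\in(0,1)$, an arbitrarily small loop produces exactly the optimal policy for $-\lambda r^{\mathsf E}$. For the least-norm rule, Proposition 3.5 shows that the transfer errors along this loop have an arbitrarily small sum.

**Remark 3.7.** Penalties with kinks behave differently. Suppose $r_0$ is the unique minimizer of $\|\cdot\|_1$ in its class. As this norm is piecewise linear, its directional derivative at $r_0$ is positive on the unit sphere of $\mathcal U_{P_0}$. The same then holds for $\mathcal U_P$ with $P$ near $P_0$, so small loops leave $r_0$ fixed. Large loops are covered by Theorem 4.2.

**Number of generations.** Under the least-norm rule, a loop acts on $\mathcal U_{P_0}^\perp$ as the linear map $T=Q_{P_N}\cdots Q_{P_1}$. We call it a *$\delta$-loop* if $\sin\theta_{\max}(P_t,P_0)\le\delta$ for all $t$.

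**Theorem 3.8.** *Let $P_0$ be positive, $0<\delta\le\delta_{P_0}$ and $0<\varepsilon\le1$.*

*a) For every $R\in SO(\mathcal U_{P_0}^\perp)$ there is a $\delta$-loop with $\|T-R\|\le\varepsilon$ and*
$$N\le\frac{C}{\delta^2\varepsilon}\left\lceil\frac{\operatorname{rank}(R-I)}{2(S-1)}\right\rceil,$$
*where $C$ is an absolute constant.*

*b) If a $\delta$-loop satisfies $\|Tr+r\|\le\varepsilon\|r\|$ on a subspace of $\mathcal U_{P_0}^\perp$ of dimension $k\ge1$, then*
$$N\ge\frac{1}{2\delta^2\varepsilon}\max\Big\{1,\frac{k}{S-1}\Big\}.$$

The proof is in Appendix C. The bounds match for every $k\le2\lfloor m/2\rfloor$: take $R=-I$ on a smallest even-dimensional space containing the subspace, and $R=I$ on its complement. Reversing one expert thus takes $\Theta(1/(\delta^2\varepsilon))$ generations. If $m$ is even, a single loop reverses *all* experts, and its optimal length is $\Theta(A/(\delta^2\varepsilon))$.

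**Sparse and typical environments.** The loops above are designed, and they may use every transition. We now drop both features.

**Assumption 3.9.** The family of laws is a product $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$ such that:

a) Each set $\mathcal P_{s,a}$ of next-state distributions is convex, open in its affine hull, and not a single point.

b) For each nonempty $B\subsetneq\mathcal S$, some $P$ in the closure of $\mathcal P$ satisfies $1_{B\times\mathcal A}\notin\mathcal U_P$.

Part a) allows each row to vary along just one short segment. Part b) says that the agent can influence the discounted time spent in $B$. It holds whenever the closure contains a connected deterministic gridworld with walls (Lemma A.4). Gridworlds with independently varying local winds are therefore covered.

For a smooth 1-periodic curve $P(t)$, the loop $P_j=P(j/n)$ has $T=T_\infty+O(1/n)$ for a rotation $T_\infty$, called the *holonomy* of the curve (Lemma A.3). After $k$ periods, the reward is $T_\infty^kr_0+O(k\|r_0\|/n)$.

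**Theorem 3.10.** *Let Assumption 3.9 hold and let $P_0\in\mathcal P$.*

*a) Every element of $SO(\mathcal U_{P_0}^\perp)$ is the holonomy of a closed curve in $\mathcal P$.*

*b) For every sufficiently large $D$, consider the trigonometric polynomial curves in $\mathcal P$ of degree at most $D$ with $P(0)=P_0$. For Lebesgue-almost every such curve, the $\lfloor m/2\rfloor$ rotation angles of $T_\infty$ and the number $2\pi$ are linearly independent over $\mathbb Q$.*

*c) If $m$ is even, any such $T_\infty$ has the following properties. For every $r_0\neq0$, the set of $k$ with $\langle T_\infty^kr_0,r_0\rangle<0$ has density $1/2$. For every $\varepsilon>0$, the set of $k$ with $\|T_\infty^k+I\|<\varepsilon$ has positive density.*

*Sketch of proof.* Varying two rows of $P$ rotates the reward in one plane, at a rate given by an explicit coupling coefficient. If these coefficients vanished identically across a partition of the rows, differentiating twice would contradict Assumption 3.9 b). The planar rotations therefore generate the whole group. Analyticity and equidistribution give the rest. See Appendix D. ∎

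## 4 Drift-free rules

We now ask which rules avoid drift, without assuming linearity or continuity. Call $\phi:\mathbb R^{\mathcal A}\to\mathbb R$ an *aggregator* if it is nondecreasing and $\phi(z+c)=\phi(z)+c$ for all constants $c$.

**Theorem 4.1.**

*a) A rule is drift-free if and only if the set $\mathcal W=\operatorname{im}\Lambda_P+\mathbf 1$ does not depend on $P$.*

*b) Given aggregators $(\phi_s)_{s\in\mathcal S}$, each class $r+\mathcal U_P$ contains exactly one $\hat r$ with $\phi_s(\hat r_s)=0$ for all $s$. The rule that selects it is drift-free.*

*c) Conversely, let $S\ge3$. For every drift-free rule there are aggregators such that every output $\hat r$, in every environment, satisfies*
$$|\phi_s(\hat r_s)-\phi_{s'}(\hat r_{s'})|\le7\,\frac{1-\gamma}{\gamma}\,\operatorname{osc}(\hat r)\qquad\text{for all }s,s'.$$
*The constant $7$ cannot be replaced by one below $1/3$. If the rule is defined for all discount factors, and is drift-free on loops along which $\gamma$ also varies, then it equals a rule from b) up to additive constants.*

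The proof is in Appendix E. Existence and uniqueness in b) are the standard contraction argument for generalized Bellman equations (Littman and Szepesvári, 1996). The new direction is c), which is reminiscent of the link between monotone and nonexpansive maps found by Crandall and Tartar (1980).

Affine aggregators give the normalizations used by van der Laan et al. (2025) and Hao et al. (2026). The aggregator $\tau\log\sum_a e^{z(a)/\tau}$ returns $\tau\log\pi$, which amounts to behavioral cloning. Statewise normalization is usually adopted for convenience. Part c) shows that it is forced, up to the stated error, once behavior is required to survive a round trip.

Avoiding drift has a price in the size of the recovered reward.

**Theorem 4.2.** *Let $S\ge3$, $\rho>0$, and $r=\rho\,1_{\{g\}\times\mathcal A}$ for a state $g$. There is a law $P_0$ with $\pi_{P_0}(r)\ne\pi_{P_0}(-r)$ and the following property. For every rule with*
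$$\|\Lambda_{P_0}(\pm r)\|_\infty\le\frac{\gamma}{4(1-\gamma)}\|r\|_\infty,$$
*some loop $P_0,P_1,P_0$ turns $\pi_{P_0}(r)$ and $\pi_{P_0}(-r)$ into the same policy.*

The proof is in Appendix F. The order of the threshold is sharp as $\gamma\to1$, since the rules of Theorem 4.1 b) with $\phi_s(0)=0$ satisfy $\|\Lambda_P(r)\|_\infty\le2\|r\|_\infty/(1-\gamma)$.

Taking $\rho=1/A$ gives a consequence for IRL over a bounded reward class. Suppose $\gamma/(1-\gamma)\ge4A$, and let $\mathcal R$ be a unit $\ell_p$-ball with $1\le p\le\infty$. Then every rule that maps $\mathcal R$ into $\mathcal R$ drifts, however it breaks ties. This includes the $\ell_1$-ball used in the algorithm of Schlaginhaufen and Kamgarpour (2024).

## 5 Conclusion

**Summary.** Local transferability does not compose. When rewards are selected by a smooth, strictly convex penalty, arbitrarily small changes of the environment can rewrite the behavior, subject only to a decrease of the penalty. For the least-norm rule, we determined how many generations a reversal takes and showed that typical slow periodic environments also cause drift. The rules that avoid drift are essentially statewise normalizations, and they must return large rewards.

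**Limitations and future work.** We considered tabular rewards and learners who inherit only behavior. A learner who copies its predecessor's reward, or observes it in two environments satisfying the rank condition, does not drift. In Theorem 3.8, the admissible radius $\delta_{P_0}$ depends on the size of the MDP. Theorem 3.10 needs rows that vary independently, and it describes $k$ periods only when there are many more than $k$ generations per period. Structured reward classes and the interaction of drift with sampling noise remain open.

# Appendix

## A Technical lemmas

**Lemma A.1 (Prescribing a direction and a normal).** *Let $P$ be positive and $\mathcal N$ a neighborhood of $P$. There is $\alpha\in(0,1)$ such that the cones*
$$\mathcal C=\{u\in\mathbf 1^\perp:\|Q_Pu\|<\alpha\|u\|\},\qquad\mathcal C'=\{y\in\mathbf 1^\perp:\|y-Q_Py\|<\alpha\|y\|\}$$
*have the following property. For all orthogonal $u\in\mathcal C$ and $y\in\mathcal C'$, some $P'\in\mathcal N$ satisfies $u\in\mathcal U_{P'}$ and $y\perp\mathcal U_{P'}$.*

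*Proof.* Normalize $u$ and $y$. They are within angle $\arcsin\alpha$ of unit vectors $u_0\in\mathcal U_P\cap\mathbf 1^\perp$ and $y_0\in\mathcal U_P^\perp$. Let $R_1$ be the planar rotation taking $u_0$ to $u$, and $R_2$ the planar rotation taking $R_1y_0$ to $y$. Both $R_1y_0$ and $y$ are orthogonal to $u$, so $R_2$ fixes $u$.

The rotation $R=R_2R_1$ fixes the constants and satisfies $\|R-I\|\le3\arcsin\alpha$. The space $R\,\mathcal U_P$ contains $u$ and is orthogonal to $y$. For small $\alpha$, Lemma 3.4 realizes it by a law in $\mathcal N$. ∎

**Lemma A.2 (Rewards that are shaping in some environment).** *If $\min x_g-\max x_b\ge\kappa\operatorname{osc}(x)$ for some states $g,b$, then $x\in\mathcal U_P$ for some law $P$.*

*Proof.* Let $\sigma=\operatorname{osc}(x)$. If $\sigma=0$, take a law whose rows are all equal, for which $\mathcal U_P=\operatorname{im}E$.

Otherwise $g\ne b$. Set $v(g)=\min x_g+\sigma$, and $v(s)=\max x_s$ for $s\ne g$. All entries of $Ev-x$ lie in $[0,\sigma]$, and
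$$\operatorname{sp}(v)\ge v(g)-v(b)\ge(1+\kappa)\sigma=\sigma/\gamma.$$
Hence every entry of $\min v+(Ev-x)/\gamma$ lies in $[\min v,\max v]$, so this vector equals $Pv$ for some law $P$. It follows that $x=M_Pv+\gamma\min v\in\mathcal U_P$. ∎

For a piecewise smooth curve $P(t)$, write $Q=Q_{P(t)}$ and solve $\dot X=[\dot Q,Q]X$ with $X(0)=I$. Then $X(t)$ is orthogonal and maps $\mathcal U_{P(0)}^\perp$ onto $\mathcal U_{P(t)}^\perp$ (Kato, 1950). For $r_0\in\mathcal U_{P(0)}^\perp$ and $x(t)=X(t)r_0$, the identity $Q\dot QQ=0$ gives
$$\dot x=\dot Qx,\qquad Q\dot x=0.$$
Thus $X$ is parallel transport for the connection $Q\circ d$ on the bundle $P\mapsto\mathcal U_P^\perp$. For a closed curve, we define $T_\infty$ as the restriction of $X(1)$ to $\mathcal U_{P(0)}^\perp$. It has determinant one because the set of laws is convex.

**Lemma A.3 (Slow limit).** *For a smooth closed curve, the loop $P_j=P(j/n)$ satisfies $\|T-T_\infty\|=O(1/n)$.*

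*Proof.* Uniformly over $t$ and unit vectors $r_0$,
$$Q_{P(t+h)}x(t)=x(t)+h\dot Qx(t)+O(h^2)=x(t+h)+O(h^2).$$
Projections are nonexpansive, so the $n$ local errors add up to $O(1/n)$. ∎

**Lemma A.4 (Gridworlds).** *Let $P$ be a deterministic gridworld on a finite connected set of cells, where a blocked move leaves the agent in place and at least one move is blocked. Then $1_{B\times\mathcal A}\notin\mathcal U_P$ for every nonempty $B\subsetneq\mathcal S$.*

*Proof.* If $M_Pv=1_{B\times\mathcal A}$, then $(Pv)(s,a)=w(s)$ does not depend on $a$. Adjacent cells satisfy $w(s)=v(s')$ and $w(s')=v(s)$. A cell $s_0$ with a blocked move satisfies $w(s_0)=v(s_0)$. The identity $v(s)=w(s)=v(s_0)$ therefore spreads to all cells. So $M_Pv$ is constant, a contradiction. ∎

## B Proof of Theorem 3.6

By strict convexity, $\Omega(r_t)\le\Omega(r_{t-1})$, with equality only if $r_t=r_{t-1}$. This proves necessity. We prove sufficiency in four steps.

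*Step 1: Removing constants.* Every $\mathcal U_P$ contains $\mathbf 1$. We may therefore work in $\mathbf 1^\perp$, with the subspaces $\mathcal U_P\cap\mathbf 1^\perp$ and the function $x\mapsto\min_{c\in\mathbb R}\Omega(x+c)$. This function is strictly convex and has bounded sublevel sets. At every point it is touched from above by a differentiable function, so it is differentiable. Being convex, it is then $C^1$. We denote it again by $\Omega$.

The map $\Lambda_P(x)$ is jointly continuous in $(P,x)$, because the minimizer of $v\mapsto\Omega(x+M_Pv)$ in the original problem is unique and locally bounded. We may assume that $\mathcal N$ is open. Write $z\rightsquigarrow x$ if a finite composition of maps $\Lambda_{P'}$ with $P'\in\mathcal N$ sends $z$ to $x$.

*Step 2: Local reachability.* Fix a positive $P\in\mathcal N$, and take $\alpha,\mathcal C,\mathcal C'$ from Lemma A.1. That lemma and the first-order optimality condition give
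$$\nabla\Omega(x)\in\mathcal C',\quad u\in\mathcal C,\quad u\perp\nabla\Omega(x)\quad\Longrightarrow\quad x+u\rightsquigarrow x. \tag{3}$$
Let $\Gamma=\{x:0\ne\nabla\Omega(x)\in\mathcal U_P^\perp\}$. We claim that each $x_*\in\Gamma$ has a neighborhood $\mathcal B$ such that
$$x,z\in\mathcal B,\quad\Omega(z)>\Omega(x)\quad\Longrightarrow\quad z\rightsquigarrow x. \tag{4}$$

Let $\mathbf n=\nabla\Omega(x_*)/\|\nabla\Omega(x_*)\|$, and let $\mathcal Y$ be its orthogonal complement in $\mathbf 1^\perp$. The cone
$$\mathcal K=\{w\in\mathcal Y:\|Q_Pw\|<\tfrac\alpha2\|w\|\}$$
is symmetric and open in $\mathcal Y$. It is nonempty because it contains the nonzero vectors of $\mathcal U_P\cap\mathbf 1^\perp$. For $w\in\mathcal Y$, define
$$L(x,w)=w-\frac{\langle\nabla\Omega(x),w\rangle}{\langle\nabla\Omega(x),\mathbf n\rangle}\,\mathbf n,$$
which is orthogonal to $\nabla\Omega(x)$. Choose a closed ball $\mathcal D$ of radius $\rho$ around $x_*$ on which
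$$\nabla\Omega(x)\in\mathcal C',\qquad\langle\nabla\Omega(x),\mathbf n\rangle>0,\qquad\|L(x,w)-w\|\le\tfrac\alpha2\|w\|\ \text{ for all }w\in\mathcal Y.$$
For $x\in\mathcal D$ and $w\in\mathcal K$, we then have $\|w\|\le\|L(x,w)\|\le2\|w\|$ and $L(x,w)\in\mathcal C$.

We build the chain backwards from its endpoint $x$. Suppose $\|x-x_*\|\le\rho/2$, and let $w_1,\dots,w_k\in\mathcal K\cup\{0\}$ satisfy $\sum_i\|w_i\|\le\rho/4$. Define
$$x_0=x,\qquad x_i=x_{i-1}+L(x_{i-1},w_i).$$
All these points lie in $\mathcal D$, and (3) gives $x_k\rightsquigarrow x$. Moreover, $\Pi_{\mathcal Y}(x_k-x)=\sum_iw_i$. By convexity, $\Omega(x_i)$ is nondecreasing in $i$. If $\omega$ is the modulus of continuity of $\nabla\Omega$ on $\mathcal D$, then
$$\Omega(x_k)-\Omega(x)\le\tfrac\rho2\,\omega\big(2\max_i\|w_i\|\big). \tag{5}$$

Fix $e\in\mathcal K$ with $\|e\|=\rho/20$. The function $h(x)=\Omega(x+L(x,e))-\Omega(x)$ is continuous, and positive by strict convexity. Choose $\mathcal B$ inside the ball of radius $\rho/2$ around $x_*$, so small that all $x,z\in\mathcal B$ satisfy, with $\xi=\Pi_{\mathcal Y}(z-x)$,
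$$\Omega(z)-\Omega(x)<h(x),\qquad\|\xi\|\le\|e\|,\qquad e+\xi\in\mathcal K.$$
Given such $x,z$ with $\Omega(z)>\Omega(x)$, use the sequence
$$\lambda e,\quad-\lambda e,\quad\underbrace{\tfrac{e+\xi}{j},\dots,\tfrac{e+\xi}{j}}_{j\text{ times}},\quad\underbrace{-\tfrac ej,\dots,-\tfrac ej}_{j\text{ times}},\qquad\lambda\in[0,1].$$
Its sum is $\xi$, and its total length is at most $5\|e\|=\rho/4$.

By (5), we can fix $j$ so large that $\Omega(x_k)<\Omega(z)$ for $\lambda=0$. For $\lambda=1$ we have $\Omega(x_k)\ge\Omega(x)+h(x)>\Omega(z)$. By continuity, some $\lambda$ gives $\Omega(x_k)=\Omega(z)$. The points $x_k,z\in\mathcal D$ differ by a multiple of $\mathbf n$, and $\Omega$ is strictly increasing along $\mathbf n$ in $\mathcal D$. Hence $x_k=z$, which proves (4).

*Step 3: Global reachability.* The function $\varphi=\Omega\circ\Lambda_P$ on $\mathcal U_P^\perp$ is convex, has bounded sublevel sets, and has a unique minimizer $z_0$. It increases strictly along rays from $z_0$. Therefore
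$$z\mapsto\Big(\frac{z-z_0}{\|z-z_0\|},\ \varphi(z)\Big)$$
is a homeomorphism from $\mathcal U_P^\perp\setminus\{z_0\}$ onto $\mathbb S^{m-1}\times(\min\Omega,\infty)$. The map $\Lambda_P$ sends $\mathcal U_P^\perp\setminus\{z_0\}$ continuously onto $\Gamma$.

Since $m\ge2$, the sphere is connected. So any $x,x'\in\Gamma$ with $\Omega(x)>\Omega(x')$ are joined by a path in $\Gamma$ along which $\Omega$ strictly decreases. By compactness, we can subdivide this path so that consecutive points share a neighborhood from (4). Thus $x\rightsquigarrow x'$.

*Step 4: Arbitrary $P_0$.* Let $r,r'$ be the rewards selected for $\pi,\pi'$ in $P_0$, and let positive laws $P$ tend to $P_0$. Then $x_P:=\Lambda_P(r)\to r$.

The continuous maps $F_P=Q_{P_0}\circ\Lambda_P$ on $\mathcal U_{P_0}^\perp$ converge to the identity, uniformly on compact sets. Apply Brouwer's theorem to $z\mapsto z-F_P(z)+Q_{P_0}r'$ on small balls around $Q_{P_0}r'$. This yields points $z_P\to Q_{P_0}r'$ with $F_P(z_P)=Q_{P_0}r'$. Hence $x'_P:=\Lambda_P(z_P)$ satisfies $x'_P\to r'$ and $\Lambda_{P_0}(x'_P)=r'$.

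For $P$ close to $P_0$ we have $\Omega(x_P)>\Omega(x'_P)>\min\Omega$, so Step 3 applies. We obtain $r\rightsquigarrow x_P\rightsquigarrow x'_P\rightsquigarrow r'$, and the last law used is $P_0$. ∎

## C Proof of Theorem 3.8

*Part a).* The map $R$ rotates $\operatorname{rank}(R-I)/2$ mutually orthogonal planes $F_i\subseteq\mathcal U_{P_0}^\perp$ by angles $\vartheta_i\in(0,\pi]$ and fixes their complement. Split the planes into batches of at most $S-1$.

For one batch, choose orthonormal vectors $u_i\in\mathcal U_{P_0}\cap\mathbf 1^\perp$, and put $Z_i=F_i\oplus\mathbb Ru_i$. Modify $\mathcal U_{P_0}$ by replacing each $u_i$ with a unit vector $u_i'\in Z_i$ at angle at most $\delta$ from it, keeping the orthogonal complement of the $u_i$ in $\mathcal U_{P_0}$. By Lemma 3.4, the result is $\mathcal U_P$ for a law with $\sin\theta_{\max}(P,P_0)\le\delta$. On $Z_i$, the map $Q_P$ projects onto the tangent plane of the unit sphere at $u_i'$. It fixes the part of $\mathcal U_{P_0}^\perp$ orthogonal to the batch. We can therefore steer on all these two-spheres at once.

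We use two facts about the unit two-sphere.

- Projection between the tangent planes at points at distance $h\le\pi/2$ is parallel transport along the connecting arc, followed by scaling by $\cos h$ in the direction of the arc. It thus differs from parallel transport by at most $h^2/2$.
- Parallel transport around a geodesic triangle is a rotation by its area, with the sign set by the orientation (Gauss–Bonnet).

Consider geodesic triangles with apex $u_i$ and two sides of length $\delta$ meeting there. They lie within distance $\delta$ of $u_i$. As the apex angle grows from $0$ to $\pi/2$, the area varies continuously from $0$ to $2\arctan(\tan^2(\delta/2))\ge\delta^2/4$.

Let $J=\lceil4\pi/\delta^2\rceil\le14/\delta^2$. Choose a triangle of area $\vartheta_i/J$ with the appropriate orientation. Traverse it $J$ times, dividing each side into $n=\lceil84/\varepsilon\rceil$ equal arcs. Parallel transport along this path is $R|_{F_i}$. Each side has length at most $2\delta$ and all factors are nonexpansive, so the total error is at most
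$$3Jn\cdot\tfrac12(2\delta/n)^2\le84/n\le\varepsilon.$$
A batch takes $3Jn=O(1/(\delta^2\varepsilon))$ steps and ends at $P_0$. After concatenating the batches, $T$ is block diagonal with respect to the planes $F_i$ and is the identity on their complement. Hence $\|T-R\|\le\varepsilon$.

*Part b).* Let the columns of $X_0$ be an orthonormal basis of the subspace. Put $X_t=Q_{P_t}X_{t-1}$ and $D_t=X_{t-1}-X_t$. The columns of $D_t$ lie in $\mathcal U_{P_t}\cap\mathbf 1^\perp$, so $\operatorname{rank}D_t\le j:=\min\{k,S-1\}$. By Pythagoras' theorem,
$$\sum_t\|D_t\|_F^2=k-\|X_N\|_F^2\le k-k(1-\varepsilon)^2\le2\varepsilon k.$$
Since $\|X_0^\top\Pi_{\mathcal U_{P_t}}\|\le\delta$, we have $\operatorname{tr}(X_0^\top D_t)\le\delta\sqrt j\,\|D_t\|_F$. By the Cauchy–Schwarz inequality,
$$k\le(2-\varepsilon)k\le\operatorname{tr}X_0^\top(X_0-X_N)\le\delta\sqrt j\sum_t\|D_t\|_F\le\delta\sqrt{2jN\varepsilon k}.$$
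Thus $N\ge k/(2j\delta^2\varepsilon)$. ∎

## D Proof of Theorem 3.10

We use the following standard facts (Kobayashi and Nomizu, 1963, Chapter II, §4 and §8). Over a connected, simply connected manifold, the holonomy group of a connection is a connected Lie subgroup of the structure group. Its Lie algebra contains the curvature operators at the base point. The groups at different base points are conjugate by parallel transport. As $\mathcal P$ is convex, it suffices for a) to find one point at which the curvature operators generate $\mathfrak{so}(\mathcal U_P^\perp)$.

*Step 1: Curvature.* We drop the subscript $P$ and index state-action pairs by $i,j$, with standard basis vectors $e_i$. Choose $0\ne d_i\in\mathbb R^{\mathcal S}$ parallel to $\mathcal P_i$. Let $\partial_i$ be the directional derivative on $\mathcal P$ for which $\partial_iM=e_id_i^\top$. Put
$$G=(M^\top M)^{-1},\qquad b_i=M^\top e_i,\qquad u_i=Qe_i,\qquad g_{ij}=d_i^\top Gd_j.$$
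Differentiating $QM=0$ and $Q^2=Q$, and using $I-Q=MGM^\top$, gives
$$\partial_iQ=-u_i(MGd_i)^\top-(MGd_i)u_i^\top.$$
With $u\wedge w=uw^\top-wu^\top$, the curvature of $Q\circ d$ is therefore
$$Q[\partial_iQ,\partial_jQ]Q=g_{ij}\,u_i\wedge u_j. \tag{6}$$

For a deterministic policy $f$, the matrix $I-\gamma P_f$ is invertible. Hence restriction to the pairs $(s,f(s))$ is a bijection from $\mathcal U$ to $\mathbb R^{\mathcal S}$. Choosing $f$ to avoid the pair $i$ shows that $e_i\notin\mathcal U$. So every $u_i$ is nonzero.

*Step 2: Connectivity.* Join $i\ne j$ by an edge if $g_{ij}$ is not identically zero on $\mathcal P$. Suppose this graph splits into nonempty parts $\mathcal I,\mathcal J$ with no edge between them. We have
$$\partial_kG=-G(d_kb_k^\top+b_kd_k^\top)G.$$
For $i\in\mathcal I$ and $j\in\mathcal J$, the identity $g_{ij}\equiv0$ gives
$$0=\partial_ig_{ij}=-g_{ii}\,b_i^\top Gd_j.$$
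Since $g_{ii}>0$, it follows that $b_i^\top Gd_j\equiv0$. As $\partial_jb_i=0$, a second differentiation gives
$$0=\partial_j(b_i^\top Gd_j)=-g_{jj}\,b_i^\top Gb_j=g_{jj}Q_{ij}.$$

Thus $Q$ is block diagonal with respect to $\mathcal I,\mathcal J$ on $\mathcal P$, and by continuity on its closure. Consequently $\mathcal U=\mathcal U^{\mathcal I}\oplus\mathcal U^{\mathcal J}$, where the summands are supported on $\mathcal I$ and $\mathcal J$. Since $\mathcal U$ contains the constants, it contains $1_{\mathcal I}$.

By the bijection in Step 1, every deterministic policy uses exactly $\dim\mathcal U^{\mathcal I}$ pairs from $\mathcal I$. Changing one action shows that no state has pairs in both parts. So $\mathcal I=B\times\mathcal A$ for a nonempty $B\subsetneq\mathcal S$, contradicting Assumption 3.9 b). The graph is connected.

*Step 3: Generation.* The $g_{ij}$ are rational functions. Hence there is a point of $\mathcal P$ at which $g_{ij}\ne0$ for all edges simultaneously. Let $\mathfrak g$ be the Lie algebra generated by the operators (6) at that point.

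Order the vertices so that each one after the first has an earlier neighbor, and let $F_k=\operatorname{span}(u_1,\dots,u_k)$. We show by induction that $\mathfrak{so}(F_k)\subseteq\mathfrak g$. The case $k=1$ is trivial.

Write $u_{k+1}=w+z$ with $w\in F_k$ and $z\perp F_k$, and let $i\le k$ be a neighbor of $k+1$. Then
$$u_i\wedge z=u_i\wedge u_{k+1}-u_i\wedge w\in\mathfrak g.$$
For $Y\in\mathfrak{so}(F_k)$ we have $[Y,u_i\wedge z]=(Yu_i)\wedge z$, and $Yu_i$ ranges over $F_k\cap u_i^\perp$. Hence $F_k\wedge z\subseteq\mathfrak g$, which completes the induction. The $u_i$ span $\mathcal U^\perp$, so a) follows.

*Step 4: Almost every curve.* Let $\mathcal L_D$ be the set of curves in b). It is a nonempty, convex, open subset of a finite-dimensional affine space. The holonomy is real analytic on $\mathcal L_D$, since it solves a linear differential equation that depends analytically on the coefficients of the curve.

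Let $\mathfrak p_D$ be the ideal of real polynomials in the $m^2$ matrix entries that vanish on all holonomies from $\mathcal L_D$. It is prime, because analytic functions on a connected open set form an integral domain. These ideals decrease with $D$. Chains of prime ideals in a polynomial ring have bounded length, so $\mathfrak p_D$ is constant from some $D_0$ on.

Every piecewise smooth closed curve can be reparametrized to be smooth and periodic without changing its holonomy. It is then a $C^1$-limit of elements of $\bigcup_D\mathcal L_D$, namely its Fourier sums shifted to pass through $P_0$. By a), the holonomies from this union are dense in $SO(m)$. Now let $D\ge D_0$. A polynomial that is not identically zero on $SO(m)$ then gives a nonzero analytic function on $\mathcal L_D$, which vanishes only on a null set.

Let $\vartheta_1,\dots,\vartheta_q$ be the angles of a rotation, where $q=\lfloor m/2\rfloor$. For $0\ne\ell\in\mathbb Z^q$, consider
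$$\prod_{\sigma}\ \prod_{\epsilon\in\{\pm1\}^q}\Big(1-\exp\Big(\mathrm i\sum_j\epsilon_j\ell_j\vartheta_{\sigma(j)}\Big)\Big),$$
where $\sigma$ ranges over the permutations of $\{1,\dots,q\}$. This is a real symmetric polynomial in the $\cos\vartheta_j$, and hence a polynomial in the traces of powers of the rotation. It is not identically zero. A countable union over $\ell$ proves b).

*Step 5: Equidistribution.* By Weyl's theorem, the sequence $(k\vartheta_1,\dots,k\vartheta_q)$ is equidistributed modulo $2\pi$. Let $m$ be even. The point $(\pi,\dots,\pi)$ then corresponds to $-I$, which gives the second claim of c).

For the first claim, write $\langle T_\infty^kr_0,r_0\rangle=\sum_jc_j\cos k\vartheta_j$, where the $c_j\ge0$ are not all zero. The corresponding function on the torus has a null zero set and changes sign under the shift by $(\pi,\dots,\pi)$. It is therefore negative on an open set of measure $1/2$ with null boundary. ∎

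## E Proof of Theorem 4.1

*Part a).* Let $\mathcal W_P=\operatorname{im}\Lambda_P+\mathbf 1$. By Definition 3.1,
$$\mathcal W_P\cap(r+\mathcal U_P)=\Lambda_P(r)+\mathbf 1. \tag{7}$$
If $\mathcal W_P$ is independent of $P$, then (7) gives $r_t-r_{t-1}\in\mathbf 1$ along every loop. So the rule is drift-free.

Conversely, let the rule be drift-free, and let $P,P'$ satisfy the rank condition $\mathcal U_P\cap\mathcal U_{P'}=\mathbf 1$. On the loop $P,P',P$, the difference $r_1-r_0$ lies in $\mathcal U_{P'}$ by definition, and in $\mathcal U_P$ because there is no drift. It is therefore constant. This gives $\mathcal W_P\subseteq\mathcal W_{P'}$, and equality follows by symmetry.

Finally, any two laws satisfy the rank condition with a common third law. Indeed, $2(S-1)\le SA-1$, so the $(S-1)$-dimensional subspaces of $\mathbf 1^\perp$ that meet two given ones trivially are dense. Lemma 3.4 realizes an open set of subspaces by transition laws. The whole argument also applies when the environments have different discount factors.

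*Part b).* The reward $r-M_Pv$ satisfies the normalization if and only if
$$v(s)=\phi_s\big((r+\gamma Pv)_s\big)\qquad\text{for all }s.$$
Aggregators are nonexpansive in $\|\cdot\|_\infty$, so this equation has a unique solution. The set of outputs is $\{r:\phi_s(r_s)=0\text{ for all }s\}$ for every $P$, and a) applies. If $\phi_s(0)=0$, then both $v$ and $r+\gamma Pv$ are bounded by $\|r\|_\infty/(1-\gamma)$. This gives the bound quoted after Theorem 4.2.

*Part c).* Let $x$ be a difference of two elements of $\mathcal W$. Then
$$\min x_t-\max x_s\le\kappa\operatorname{osc}(x)\qquad\text{for all states }s,t. \tag{8}$$
Otherwise, Lemma A.2 would place $x$ in some $\mathcal U_P$. By (7), $x$ would then be constant, and constants satisfy (8).

Apply (7) to a law with $\mathcal U_P=\operatorname{im}E$. For every $q\in\mathbb R^{\mathcal S\times\mathcal A}$, there is a vector $\Phi(q)\in\mathbb R^{\mathcal S}$, unique up to a constant, with $q-E\Phi(q)\in\mathcal W$. Put $f_{st}=\Phi_s-\Phi_t$. Applying (8) to $x=y-E(\Phi(q+y)-\Phi(q))$ yields
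$$f_{st}(q+y)-f_{st}(q)\le\max y_s-\min y_t+\kappa\operatorname{osc}(y). \tag{9}$$
In particular,
$$y_s=y_t=0\quad\Longrightarrow\quad|f_{st}(q+y)-f_{st}(q)|\le\kappa\operatorname{osc}(y). \tag{10}$$

For $z\in\mathbb R^{\mathcal A}$, let $z^{[s]}$ be the reward equal to $z$ at state $s$ and zero elsewhere. Fix a representative of $\Phi(0)$, and for $t\ne s$ define
$$\psi_{st}(z)=f_{st}(z^{[s]})+\Phi_t(0).$$
For $t,t'\ne s$, inequality (10) gives
$$|\psi_{st}(z)-\psi_{st'}(z)|=|f_{t't}(z^{[s]})-f_{t't}(0)|\le\kappa\operatorname{sp}(z).$$
Let $\psi_s$ be any one of the functions $\psi_{st}$, and set
$$\phi_s(z)=\inf_{z'}\big\{\psi_s(z')+\kappa\operatorname{sp}(z')+\max(z-z')\big\}.$$
Taking $z'=z$ gives $\phi_s(z)\le\psi_s(z)+\kappa\operatorname{sp}(z)$. Inequality (9) and subadditivity of $\operatorname{sp}$ give $\phi_s(z)\ge\psi_s(z)-\kappa\operatorname{sp}(z)$. Thus $\phi_s$ is finite, and it is an aggregator by construction. Moreover,
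$$|\phi_s(z)-\psi_{st}(z)|\le2\kappa\operatorname{sp}(z)\qquad\text{for every }t\ne s. \tag{11}$$

Now let $\hat r\in\mathcal W$ and $s\ne s'$, so that $f_{ss'}(\hat r)=0$. Put $\zeta=\kappa\operatorname{osc}(\hat r)$. Let $q$ agree with $\hat r$ at $s,s'$ and vanish elsewhere, and choose a third state $t$. By (10),
$$|f_{st}(q)-f_{s't}(q)|=|f_{ss'}(q)|\le\zeta.$$
By (10) and (11),
$$|f_{st}(q)+\Phi_t(0)-\phi_s(\hat r_s)|\le3\zeta,$$
and the same holds with $s'$ in place of $s$. Adding the three bounds gives $|\phi_s(\hat r_s)-\phi_{s'}(\hat r_{s'})|\le7\zeta$.

If the discount factor may vary, then by a) one set $\mathcal W$ serves all $\gamma$. Letting $\gamma\to1$ gives (8) with $\kappa=0$. The same argument then shows that $\phi_s(\hat r_s)$ does not depend on $s$. Subtracting this constant from $\hat r$ gives the reward in b).

For the lower bound on the constant, label three states $1,2,3$ and fix actions $a_0\ne a_1$. Define
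$$\Psi_1(q)=q(1,a_0)-\tfrac\kappa3\big(q(2,a_1)-q(2,a_0)\big),\qquad\Psi_s(q)=q(s,a_0)\quad(s\ne1).$$
Then $\Psi(q+Ev)=\Psi(q)+v$, and $\Psi$ has Lipschitz constant at most $1+2\kappa/3<1/\gamma$ in $\|\cdot\|_\infty$. As in b), the condition $\Psi(\hat r)=0$ defines a drift-free rule.

For each $c>0$, this rule outputs the reward with $\hat r(2,a_1)=c$, $\hat r_1\equiv\kappa c/3$, and all other entries zero. This reward has $\operatorname{osc}(\hat r)=c$, and any aggregators satisfy
$$\phi_1(\hat r_1)-\phi_3(\hat r_3)=\kappa c/3+\phi_1(0)-\phi_3(0).$$
Letting $c\to\infty$ shows that the constant is at least $1/3$. ∎

## F Proof of Theorem 4.2

Choose two further states $b,o$. In $P_0$, let $g$ and $b$ be absorbing, and let actions $a_1,a_2$ lead from $o$ to $g,b$, respectively. The remaining rows are arbitrary.

Every $x\in2r+\mathcal U_{P_0}$ has the form $2r-M_{P_0}v$. It is constant over actions at $g$ and at $b$, and it satisfies
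$$x(o,a_1)-x(o,a_2)=\gamma\big(v(g)-v(b)\big).$$
Therefore
$$\min x_g-\max x_b=2\rho-(1-\gamma)\big(v(g)-v(b)\big)\ge2\rho-\kappa\operatorname{osc}(x). \tag{12}$$
In particular $x\neq0$. So $2r\notin\mathcal U_{P_0}$, and the two experts have different policies by (1).

Now take $x=\Lambda_{P_0}(r)-\Lambda_{P_0}(-r)$. The hypothesis gives $\operatorname{osc}(x)\le\rho/\kappa$, so (12) implies
$$\min x_g-\max x_b\ge\kappa\operatorname{osc}(x).$$
By Lemma A.2, $x\in\mathcal U_{P_1}$ for some law $P_1$. Hence $\Lambda_{P_1}(\Lambda_{P_0}(r))=\Lambda_{P_1}(\Lambda_{P_0}(-r))$, and the loop $P_0,P_1,P_0$ turns both experts into the same policy. ∎
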